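# LIMITS OF THE NESTEDNESS OF ORTHOGONAL MATCHING PURSUIT ON TYPICAL SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mailhé, Sturm and Plumbley proved that the recovery of all $s$-sparse signals by Orthogonal Matching Pursuit (OMP) implies the recovery of all sparser ones. We study how much of this survives when "all" becomes "most", for real signals with a uniformly random support and i.i.d. coefficients. For any continuous coefficient law, we show that the probability of recovery in $s$ iterations can follow any prescribed function of $s\le K$, up to an error $\varepsilon$ and a blur of $O(\log(1/\varepsilon))$ sparsity levels, once $s$ exceeds that blur. The dictionaries are normalized, overcomplete and highly coherent, and Basis Pursuit recovers all their $K$-sparse signals.

We also prove a converse for large dictionaries and laws with a density bounded below near zero. If OMP almost always fails on the supports of size $s'$ and almost always succeeds on those of size $s'+\Delta$, with some exceptions, then the two proportions of exceptions sum to at least $\exp(-(\Delta!)^{1/\Delta})$. For large $s'$, this is attained up to a factor polynomial in $\Delta$.

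***Index Terms*—** Sparsity, Orthogonal Matching Pursuit, Nestedness, Average-case analysis, Phase transitions

## 1. INTRODUCTION

A sparse representation algorithm is commonly assessed by drawing random $s$-sparse signals and plotting the proportion of successes against $s$. The point where that curve crosses $1/2$ is reported as the phase transition [2]. This presumes that sparser signals are easier to recover. For Basis Pursuit (BP) they are: if a vector is the unique $\ell_1$ minimizer for its signal, then so is any vector obtained by zeroing some of its entries.

OMP has no such property on individual supports. Mailhé, Sturm and Plumbley nevertheless showed that its optimality is *globally nested* [1]: a success curve that comes from the recovery of every $s$-sparse signal equals 1 at all smaller sizes. Does a success rate of 99% also say something about smaller sizes? Can the curve rise again after it has fallen, and how fast?

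For continuous coefficient laws, we construct dictionaries on which the curve has any prescribed shape, up to a blur that depends only on the required accuracy (Theorem 9). In particular, OMP can have any number of phase transitions. The same construction gives a dictionary on which OMP misses 99% of the 3-sparse signals and recovers 99% of the 150-sparse ones.

Some nestedness remains, for large dictionaries and laws such as the Gaussian. It limits how many supports can be almost always missed at one size and almost always recovered $\Delta$ levels higher. We find the exact exponential rate, $e^{-\Delta/e}$, at which that constraint fades (Theorems 10 and 11).

Section 2 recalls earlier work. Sections 3 and 4 contain ancillary results for the construction and the converse, and Section 5 contains the main theorems.

## 2. STATE OF THE ART

A dictionary $\mathbf\Phi=(\boldsymbol\varphi_j)_{1\le j\le N}$ consists of unit vectors that span $\mathbb R^M$. Its spark is the smallest number of linearly dependent atoms. For $S\subseteq[1,N]$, let $\mathbf P_S^\perp$ be the projection orthogonal to $\operatorname{span}(\mathbf\Phi_S)$.

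### 2.1. Worst-case recovery

After selecting a set $S$ on a signal $\mathbf y$, OMP forms the residual $\mathbf r=\mathbf P_S^\perp\mathbf y$. It stops if $\mathbf r=\mathbf 0$. Otherwise it selects the index $\operatorname{sel}(\mathbf r)$ that maximizes $|\langle\mathbf r,\boldsymbol\varphi_j\rangle|$, the smallest one in case of a tie. OMP *recovers* $\mathbf\Phi_\Gamma\mathbf x$ if its first $|\Gamma|$ iterations select exactly $\Gamma$.

For $\mathbf r\in\operatorname{span}(\mathbf\Phi_\Gamma)$, one has

$$|\langle\mathbf r,\boldsymbol\varphi_j\rangle|\le\|\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_j\|_1\max_{i\in\Gamma}|\langle\mathbf r,\boldsymbol\varphi_i\rangle|.\tag{1}$$

This is the basis of Tropp's Exact Recovery Condition (ERC), which asks that $\|\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_j\|_1<1$ for all $j\notin\Gamma$ [3]. The ERC need not pass to the subsets of a support [1, Theorem 6], but the following holds.

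**Theorem 1** (Global nestedness [1, Theorem 7])**.** *If $s\le M$ and OMP recovers all $s$-sparse signals, then it recovers all $s'$-sparse signals for $s'<s$.*

Soussen et al. exhibited individual supports that OMP never recovers, using strongly correlated atoms [4]. Their examples and that of [1] are the closest precedents of our construction. They concern particular supports, whereas we need to control most supports of many sizes at once.

### 2.2. Recovery of random signals

Let the entries of $\mathbf x$ be independent with a fixed law $\nu$. We call $\nu$ *continuous* if it has no point mass. We call it *regular* if it has a density that is bounded below by a positive constant near 0. The Gaussian, Laplace and centered uniform laws are regular.

Let $\pi(\Gamma)$ be the probability that OMP recovers $\mathbf\Phi_\Gamma\mathbf x$. The *success curve* $p(s)$ is the mean of $\pi(\Gamma)$ over the supports of size $s$. Average-case guarantees are known for random dictionaries [5] and for incoherent dictionaries with decaying coefficients [6]. They are sufficient conditions for success. We know of no earlier result on the shapes that $p$ can take.

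### 2.3. Ultrametric matrices

A symmetric matrix $\mathbf G$ with nonnegative entries is *strictly ultrametric* if $G_{ij}\ge\min(G_{ik},G_{kj})$ for all $i,j,k$, and $G_{ii}>G_{ik}$ for all $k\ne i$.

**Theorem 2** (Ultrametric inverses [7, 8])**.** *A strictly ultrametric matrix is invertible and its inverse is strictly diagonally dominant.*

If $\mathbf H$ is the inverse Gram matrix of $\mathbf\Phi_{\Gamma\cup\{j\}}$, then $\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_j$ has entries $-H_{ij}/H_{jj}$. So a family with a strictly ultrametric Gram matrix satisfies the ERC on every support.

## 3. DICTIONARIES WITH PRESCRIBED FAILURES

**Definition 3.1** (Good and bad supports)**.** *For $0<\gamma<1$, a support $\Gamma$ is $\gamma$-good if $\pi(\Gamma)\ge1-\gamma$, and $\gamma$-bad if $\pi(\Gamma)\le\gamma$. The proportions of such supports among those of size $s$ are $\operatorname{good}_\gamma(s)$ and $\operatorname{bad}_\gamma(s)$.*

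We start from a family on which OMP goes through a support in an almost fixed order. We then add *decoy* atoms, each of which interrupts OMP at one chosen stage.

For $0<\delta<1$, let $\mathbf a_1,\dots,\mathbf a_n$ be unit vectors with

$$\langle\mathbf a_i,\mathbf a_j\rangle=1-\delta^{\min(i,j)}\qquad(i\ne j).$$

They exist and are independent, because their Gram matrix is

$$\sum_{j=1}^n(\delta^{j-1}-\delta^j)\mathbf 1_{[j,n]}\mathbf 1_{[j,n]}^T+\operatorname{diag}(\delta^i).$$

That matrix is strictly ultrametric.

Let $I=\{i_1<\dots<i_s\}\subseteq[1,n]$, with prefixes $I_t=\{i_1,\dots,i_t\}$. A set $S\subseteq I$ of size $t$ is *admissible* if it is empty or contains $I_{t-1}$. For $R>1$, let $X_s$ be the compact set of $\mathbf x\in\mathbb R^s$ such that every $|x_l|$ and every $|x_l+\dots+x_s|$ lies in $[1/R,R]$.

For $i<n$, let $\mathbf u_i\in\mathbb R^n$ equal $0$ before position $i$, $-1$ at $i$ and $1$ after $i$. Define the *profiles* of the sets $P\subseteq[1,n-1]$ by $\mathbf h_\emptyset^+=\mathbf 1$ and

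$$\mathbf h_P^\pm=\tfrac12\big(\mathbf h^+_{P\setminus\{i\}}\pm\mathbf u_i\big),\qquad i=\max P.\tag{2}$$

Set $i_0=0$. Both profiles of $I_t$ vanish on $I_{t-1}$, and equal $2^{l-t}$ strictly between $i_l$ and $i_{l+1}$ for $0\le l<t$. The profile $\mathbf h^+_{I_t}$ is 0 at $i_t$ and 1 afterwards. The profile $\mathbf h^-_{I_t}$ is 1 at $i_t$ and 0 afterwards.

**Theorem 3** (Profile of a residual)**.** *Let $\mathbf x\in X_s$ and let $S$ be admissible of size $1\le t<s$. Let $\mathbf r$ be the projection of $\sum_lx_l\mathbf a_{i_l}$ orthogonal to $(\mathbf a_i)_{i\in S}$, and let $z_j=\langle\mathbf r,\mathbf a_j\rangle$. As $\delta\to0$,*

$$\frac{\mathbf z}{2\delta^{i_t}}=\begin{cases}(x_{t+1}+\dots+x_s)\,\mathbf h^+_{I_t}+O(\delta),&S=I_t,\\ x_t\,\mathbf h^-_{I_t}+O(\delta),&S\ne I_t,\end{cases}$$

*with constants that depend only on $n$ and $R$.*

*Proof.* Write $d_l=\delta^{i_l}$ and $\mathbf r=\sum_lc_l\mathbf a_{i_l}$. Then $c_l=x_l$ when $i_l\notin S$, and all $c_l$ are $O(1)$ by the ERC for $S$.

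The set $S$ contains an index $k\ge i_t$, and $\|\mathbf a_j-\mathbf a_k\|_2^2\le2d_t$ for $j\in I\setminus S$. Hence $\|\mathbf r\|_2=O(\sqrt{d_t})$, and $z_j=\langle\mathbf r,\mathbf a_j-\mathbf a_k\rangle=O(d_t)$ for these $j$. On $S$, $\mathbf z$ vanishes.

Put $\sigma_l=c_l+\dots+c_s$, $\sigma_{s+1}=0$, $i_{s+1}=n+1$, and $m_l=\sigma_1-c_1d_1-\dots-c_ld_l$. Expanding the inner products gives

$$z_{i_l}=m_{l-1}-d_l\sigma_{l+1},\qquad z_j=m_l-\delta^j\sigma_{l+1}\quad(i_l<j<i_{l+1}),\tag{3}$$

and therefore

$$m_l+z_{i_l}=2m_{l-1}-d_l\sigma_l,\tag{4}$$

$$m_l-z_{i_l}=d_l(2\sigma_{l+1}-\sigma_l)=d_l(\sigma_l-2c_l).\tag{5}$$

Let $Z$ be the largest of all $|m_l|$ and $|z_{i_l}|$. By (3) and $\sigma_1=m_0$, we have $|d_l\sigma_{l+1}|\le2Z$ for $l\ge0$. So the terms $\delta^j\sigma_{l+1}$ and $d_l\sigma_l$ in (3)–(5) are $O(\delta Z)$.

Equation (5) gives $m_s=z_{i_s}+O(\delta Z)$. Using (4) backwards then gives $Z\le\max_l|z_{i_l}|+O(\delta Z)$, so $Z=O(d_t)$. Up to errors $O(\delta d_t)$, we obtain:

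- $z_j=m_l$ for $i_l<j<i_{l+1}$, and $m_{l-1}=(m_l+z_{i_l})/2$;
- $m_t-z_{i_t}=2d_t\sigma_{t+1}=-2d_tc_t$;
- $z_j=m_t$ for all $j>i_t$, by (3) and the boundedness of the $c_l$.

If $S=I_t$, then $z_{i_t}=0$ and $\sigma_{t+1}=x_{t+1}+\dots+x_s$, which determines $m_t$. Otherwise $c_t=x_t$, and $z_k=0$ with $k>i_t$, so $m_t=O(\delta d_t)$, which determines $z_{i_t}$. This proves the claim at positions $j\ge i_t$. Since $\mathbf z$ vanishes on $I_{t-1}$, the first item gives the other positions. □

**Theorem 4** (Separation of profiles)**.** *Let $\mathbf h$ be one of the two profiles of a set with at least two elements. There is $\boldsymbol\alpha\in\mathbb R^n$ such that $\langle\boldsymbol\alpha,\mathbf 1\rangle=0$, $\langle\boldsymbol\alpha,\mathbf h\rangle>1$, and $|\langle\boldsymbol\alpha,\mathbf h'\rangle|<1$ for every other profile $\mathbf h'$.*

*Proof.* The vectors $\mathbf 1,\mathbf u_1,\dots,\mathbf u_{n-1}$ form a basis. Indeed, in a relation $\beta\mathbf 1+\sum_i\beta_i\mathbf u_i=\mathbf 0$, the first $n-1$ positions give $\beta_i=2^{i-1}\beta$, and the last gives $\beta=0$.

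We work modulo $\mathbf 1$, in the coordinates given by the $\mathbf u_i$. By (2), $\mathbf h^\pm_{I_t}$ has coordinates $\pm\frac12,\frac14,\frac18,\dots$ at $i_t,i_{t-1},i_{t-2},\dots$, and 0 elsewhere. Let $\mathcal H$ be the finite set of all profiles and their opposites.

Let $\mathbf h=\mathbf h^\pm_{I_t}$. Keep the elements of $\mathcal H$ that maximize $\pm$ the coordinate $i_t$. Among those, maximize the coordinates $i_{t-1},\dots,i_1$ in turn. The survivors agree with $\mathbf h$ from coordinate $i_1$ on. As $t\ge2$, their earlier coordinates are nonnegative, so only $\mathbf h$ minimizes the sum of these.

Thus $\mathbf h$ is a vertex of the convex hull of $\mathcal H$, and some linear form attains its maximum over $\mathcal H$ only at $\mathbf h$. No other profile equals $\pm\mathbf h$ modulo $\mathbf 1$. By symmetry, the form is strictly smaller in modulus on every other profile. A rescaling gives $\boldsymbol\alpha$. □

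**Theorem 5** (Prescribed failures)**.** *Let $\nu$ be continuous, $0<\gamma<1$ and $K\le n$. Let $\mathcal F$ be any family of subsets of $[1,n-1]$ with at least two elements each. For every $B$, there is a dictionary made of $n$ classes of $B$ atoms and of $2|\mathcal F|$ decoys such that:*

1. *a support of $s\le K$ atoms from distinct classes $i_1<\dots<i_s$ is $\gamma$-bad if $I_t\in\mathcal F$ for some $t<s$, and is $\gamma$-good otherwise;*
2. *the spark exceeds $2K$, and BP recovers all signals with at most $K$ nonzero coefficients;*
3. *$M=O(\log N)$ as $B\to\infty$, the other parameters being fixed.*

*Proof.* Choose $R$ so that $\mathbb P(\mathbf x\in X_s)\ge1-\gamma$ for all $s\le K$.

We first build the decoys. For each profile of each member of $\mathcal F$, take $\boldsymbol\alpha$ from Theorem 4. It does not depend on $\delta$ and its entries sum to zero, so $\|\sum_j\alpha_j\mathbf a_j\|_2^2=O(\delta)$. For small $\delta$, complete $\sum_j\alpha_j\mathbf a_j$ to a unit vector by adding a component in a new orthogonal direction, one for each decoy. The correlation of this decoy with a residual is $\langle\boldsymbol\alpha,\mathbf z\rangle$.

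For $S=\emptyset$, we have $\mathbf z=(x_1+\dots+x_s)\mathbf 1+O(\delta)$. Together with Theorems 3 and 4, this lets us fix $\delta$ so that the following hold for all $I$ of size $s\le K$, all admissible $S$ of size $t<s$ and all $\mathbf x\in X_s$. Here $\zeta=\max_{j\in I}|z_j|>0$.

- (a) If $S\ne I_t$, then $i_t$ is the only index of $I$ that attains $\zeta$.
- (b) If $I_t\in\mathcal F$, some decoy has absolute correlation above $\zeta$. Otherwise all decoys have absolute correlation strictly below $\zeta$.

Next, define the atoms of class $j$ by

$$\boldsymbol\varphi_{j,b}=\sqrt{1-\eta}\,\mathbf a_j+\sqrt\eta\,\boldsymbol\xi_{j,b},\qquad1\le b\le B,$$

where the $\boldsymbol\xi_{j,b}$ are unit vectors orthogonal to all $\mathbf a_i$ and all decoys. Properties (a) and (b) are finitely many strict inequalities between continuous functions, over compact sets of $\mathbf x$. So we can fix $\eta>0$, independent of $B$ and of the $\boldsymbol\xi_{j,b}$, such that they persist when each $\mathbf a_{i_l}$ is replaced by any atom of its class.

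If the $\boldsymbol\xi_{j,b}$ were orthonormal, the class atoms would have a strictly ultrametric Gram matrix. Every set of at most $K$ of them would then satisfy the ERC against the other class atoms. These conditions involve a finite list of Gram matrices of order at most $K+1$, independent of $B$. They therefore persist if the inner products between distinct $\boldsymbol\xi_{j,b}$ are at most $\mu$ in modulus, for some $0<\mu<1/(2K)$ independent of $B$. By Hoeffding's inequality and a union bound, normalized random sign vectors provide such a family in dimension $O(\mu^{-2}\log(nB))$. Restricting to the span of the atoms gives item 3.

Now run OMP on a support as in item 1, with $\mathbf x\in X_s$. While its selections are correct, (1) prevents it from selecting a wrong class atom, and (a) keeps the selected set admissible. By (b), it selects a decoy at iteration $t+1$ for the first $t<s$ with $I_t\in\mathcal F$. If there is no such $t$, it recovers the signal. This proves item 1.

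Finally, a null vector $\mathbf v\ne\mathbf 0$ of the dictionary vanishes on the decoys and is a null vector of the $\boldsymbol\xi_{j,b}$. So $\|\mathbf v\|_\infty\le\mu\|\mathbf v\|_1<\|\mathbf v\|_1/(2K)$. Hence $\mathbf v$ has more than $2K$ nonzero entries, and any $K$ entries carry less than half of its $\ell_1$ norm. Adding $\mathbf v$ to a vector with at most $K$ nonzero entries thus increases the $\ell_1$ norm, which proves item 2. □

## 4. PREFIXES OF A GOOD SUPPORT

We now turn to arbitrary dictionaries. We will show that a good support usually contains a chain of supports that are not bad. The proofs must avoid any assumption on conditioning, since the dictionaries of Section 3 are ill-conditioned.

**Theorem 6** (A removable vector)**.** *Let $(\mathbf v_j)_{j\in T}$ be linearly independent, with $|T|\ge2$, and let $\mathbf v_b$ have maximal norm. There is $k\in T\setminus\{b\}$ such that every $\mathbf g=\mathbf v_j\pm\mathbf v_{j'}$ with $j\ne j'$ in $T$ satisfies*

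$$|\langle\mathbf v_k,\mathbf g\rangle|\le5\rho(\mathbf g),\qquad\text{where }\ \rho(\mathbf g)=\max_{l\in T\setminus\{k\}}|\langle\mathbf v_l,\mathbf g\rangle|>0.$$

*Proof.* After changing signs, we can write a shortest such $\mathbf g$ as $\mathbf v_i-\mathbf v_k$, with $\|\mathbf v_k\|_2\le\|\mathbf v_i\|_2$ and $k\ne b$. Now take any $\mathbf g$, and let $\rho=\rho(\mathbf g)$.

If $\mathbf g$ does not involve $k$, then $\|\mathbf g\|_2^2\le2\rho$, and

$$|\langle\mathbf v_k,\mathbf g\rangle|\le\rho+\|\mathbf v_i-\mathbf v_k\|_2\|\mathbf g\|_2\le3\rho.$$

If $\mathbf g$ involves $i$ and $k$, then

$$\langle\mathbf v_i,\mathbf g\rangle^2-\langle\mathbf v_k,\mathbf g\rangle^2=\|\mathbf g\|_2^2\big(\|\mathbf v_i\|_2^2-\|\mathbf v_k\|_2^2\big)\ge0.$$

Otherwise, up to sign, $\mathbf g=\mathbf v_k-\mathbf v$ with $\mathbf v=\pm\mathbf v_j$ and $j\notin\{i,k\}$. Let $\mathbf g'=\mathbf v_i-\mathbf v$. Minimality gives $\|\mathbf g-\mathbf g'\|_2\le\|\mathbf g'\|_2$, so $\|\mathbf g\|_2^2\le2\langle\mathbf g,\mathbf g'\rangle\le4\rho$. Hence $|\langle\mathbf v_k,\mathbf g\rangle|\le\rho+\|\mathbf g\|_2^2\le5\rho$.

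In all cases, $\rho=0$ would make $\mathbf g$ orthogonal to itself, which independence excludes. □

Let $S$ and $T$ be disjoint supports, and put $\mathbf v_j=\mathbf P_S^\perp\boldsymbol\varphi_j$. Let $\mathbf r=\sum_{j\in T}x_j\mathbf v_j$ with $\mathbf x$ uniform on $[-1,1]^T$. Define

$$e(S,T)=\mathbb P(\mathbf r\ne\mathbf 0,\ \operatorname{sel}(\mathbf r)\notin T),\qquad\lambda(S,T,k)=\mathbb P(\mathbf r\ne\mathbf 0,\ \operatorname{sel}(\mathbf r)=k).$$

Let $\lambda(\Gamma)$ be the maximum of $\lambda(S,T,k)$ over disjoint $S,T,\{k\}\subseteq\Gamma$. It measures how often one atom of $\Gamma$ is wrongly selected on a signal built from the others.

For fixed $S$ and $T$, the numbers $\lambda(S,T,k)$ sum to at most 1 over the dictionary. Draw $\Gamma$ as a random sequence of $s$ distinct indices, and sum over the possible positions of $S$, $T$ and $k$. This gives

$$\mathbb E\,\lambda(\Gamma)\le\frac{s3^s}{N-s+1}.\tag{6}$$

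**Theorem 7** (One iteration)**.** *For each $q\ge1$ there is $c_q\in(0,1]$ with the following property. Consider a sequence of dictionaries with disjoint supports $S,T$ such that $|T|=q$, $\mathbf\Phi_{S\cup T}$ has full rank, $e(S,T)\to0$ and $\lambda(S\cup T)\to0$. Let $b\in T$ maximize $\|\mathbf v_b\|_2$. Then, from some term of the sequence on, all the vectors*

$$\mathbf r=\mathbf v_b+\sum_{j\in T\setminus\{b\}}x_j\mathbf v_j\tag{7}$$

*with $|x_j|\le c_q$ belong to $C_b=\{\mathbf r:\langle\mathbf r,\boldsymbol\varphi_b\rangle>0,\ \operatorname{sel}(\mathbf r)=b\}$.*

*Proof.* We use induction on $q$. For $q=1$, $e(S,T)$ is 0 or 1, so $c_1=1$ works. For $q\ge2$, take $k$ from Theorem 6 and let $T'=T\setminus\{k\}$.

We first show that $e(S,T')\to0$. Fix $0<\tau<1$. Let $\mathbf r_0$ be the random vector that defines $e(S,T')$, and let $\mathbf r_t=\mathbf r_0+t\mathbf v_k$. For each $\mathbf g$ of Theorem 6, $\langle\mathbf r_0,\mathbf g\rangle$ has a density bounded by $1/(2\rho(\mathbf g))$. So outside an event of probability at most $5q^2\tau$, we have $|\langle\mathbf r_0,\mathbf g\rangle|>5\tau\rho(\mathbf g)$ for all $\mathbf g$.

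In that case no $\langle\mathbf r_t,\mathbf g\rangle$ vanishes for $|t|\le\tau$. One index $j$ then has the strictly largest absolute correlation within $T$ on that whole interval, and $|\langle\mathbf r_t,\mathbf v_j\rangle|$ is affine there.

Suppose also that $\ell=\operatorname{sel}(\mathbf r_0)\notin T$. The function $|\langle\mathbf r_t,\mathbf v_\ell\rangle|-|\langle\mathbf r_t,\mathbf v_j\rangle|$ is convex on $[-\tau,\tau]$, so at $t$ or at $-t$ it is at least its value at 0. At that point $\ell$ is still preferred to $j$, even in case of a tie, and the selected index is outside $T$. Therefore

$$e(S,T)\ge\frac\tau2\big(e(S,T')-\lambda(S,T',k)-5q^2\tau\big).$$

Since $\tau$ is arbitrary, $e(S,T')\to0$.

By induction, $C_b$ eventually contains $\mathbf v_b$ and $\mathbf v_b\pm c_{q-1}\mathbf v_l$ for all $l\in T'\setminus\{b\}$. Let $\mathbf g=\mathbf v_b\pm\mathbf v_j$ with $j\in T\setminus\{b\}$. It has a nonnegative inner product with each of these vectors, so $\langle\mathbf v_b,\mathbf g\rangle\ge c_{q-1}\rho(\mathbf g)>0$. By Theorem 6,

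$$|\langle\mathbf v_l,\mathbf g\rangle|\le5\langle\mathbf v_b,\mathbf g\rangle/c_{q-1}\qquad\text{for all }l\in T.$$

Set $c_q=c_{q-1}/(10q)$. When all $|x_j|\le2c_q$, the vector (7) has $\langle\mathbf r,\mathbf g\rangle>0$ for all these $\mathbf g$. It thus lies in $C_b$ unless $\operatorname{sel}(\mathbf r)\notin T$. Selection is invariant under scaling and $e(S,T)\to0$, so the volume of the exceptions in $[-2c_q,2c_q]^{q-1}$ tends to 0.

The set $C_b$ is defined by linear inequalities, so it is convex. A convex set that misses a point of $[-c_q,c_q]^{q-1}$ misses at least half of the cube of side $2c_q$ centered there. Eventually, then, no such point is an exception. □

We order each support $\Gamma$ as in the QR factorization with column pivoting. Given $b_1,\dots,b_{u-1}$, let $b_u$ be the remaining index whose atom is farthest from the span of their atoms, the smallest one in case of a tie. The sets $S_u=\{b_1,\dots,b_u\}$ are the *pivot prefixes* of $\Gamma$.

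**Theorem 8** (Pivot prefixes are not bad)**.** *Let $\nu$ be regular. For each $s$ there is $\gamma_0>0$ such that, in every dictionary, a $\gamma_0$-good support $\Gamma$ of size $s$ with $\lambda(\Gamma)\le\gamma_0$ has no $\gamma_0$-bad pivot prefix.*

*Proof.* Otherwise there is a sequence of dictionaries and supports with $\pi(\Gamma)\to1$, $\lambda(\Gamma)\to0$ and $\pi(S_{s'})\to0$ for some fixed $s'$. Since $\pi(\Gamma)>0$, $\mathbf\Phi_\Gamma$ has full rank. By regularity and scaling, the volume of the $\mathbf x\in[-1,1]^s$ on which OMP fails tends to 0.

Number the coefficients in pivot order. Let $\theta=c_s/2$ and $J_l=[\theta^{l-1}/2,\theta^{l-1}]$. We claim that eventually OMP starts by selecting $b_1,\dots,b_u$ whenever

$$x_l\in J_l\quad(l\le u),\qquad|x_l|\le\theta^u\quad(l>u).\tag{8}$$

This is empty for $u=0$. Assume it for some $u<s$. On the box (8), whose volume is fixed, the residual after $u$ iterations is $\sum_{l>u}x_l\mathbf P_{S_u}^\perp\boldsymbol\varphi_{b_l}$. Hence $e(S_u,\Gamma\setminus S_u)\to0$. The box for $u+1$ lies in the box for $u$, and on it $|x_l|\le c_sx_{u+1}\le c_{s-u}x_{u+1}$ for $l>u+1$. Theorem 7 gives the claim for $u+1$.

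Take $u=s'$ and $x_l=0$ for $l>s'$. OMP eventually recovers the support $S_{s'}$ for all coefficients in $J_1\times\dots\times J_{s'}$ and in its scaled copies. A small enough copy has a fixed positive probability, which contradicts $\pi(S_{s'})\to0$. □

## 5. NESTEDNESS ON TYPICAL SIGNALS

### 5.1. Arbitrary success curves

Draw a uniform support of size $s\le K$ in a dictionary of Theorem 5. Let $B\to\infty$ and then $n\to\infty$. With probability tending to 1, the support has no decoy and its classes are distinct. Given this, its set of classes is uniform. So $(i_1/n,\dots,i_s/n)$ tends in law to the ordered values of $s$ independent uniform points of $[0,1]$. For fixed $L$, the residue $i_1\bmod L$ becomes uniform and independent of these points.

We can therefore compute with uniform points. At the cost of an arbitrarily small error, the results hold for one large $n$ and all large $B$.

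**Theorem 9** (Arbitrary success curves)**.** *Let $\nu$ be continuous, let $K,w\ge1$ be integers, let $0<\gamma<1$, and let $f:\{1,\dots,K\}\to[0,1]$ be any function. Write $f_-(s)$ and $f_+(s)$ for its minimum and maximum on $[s-6w,s-1]$. There are dictionaries with $N$ arbitrarily large, satisfying items 2 and 3 of Theorem 5, such that for all $6w<s\le K$,*

$$\operatorname{good}_\gamma(s)\ge f_-(s)-5\cdot2^{-w},\qquad\operatorname{bad}_\gamma(s)\ge1-f_+(s)-5\cdot2^{-w}.\tag{9}$$

*In particular, for $\gamma\le2^{-w}$,*

$$f_-(s)-6\cdot2^{-w}\le p(s)\le f_+(s)+6\cdot2^{-w}.\tag{10}$$

*Proof.* The idea is that a prefix can tell when the support is about to end. For $i_1<i_2<\cdots$, let $\tau$ be the first $t\ge4w$ with $i_t>n(1-w/t)$, and let $\tau=\infty$ if there is none. Let $L=2^{w+1}$. Let $\mathcal F$ consist of the sets $\{i_1<\dots<i_t\}\subseteq[1,n-1]$ with $t\le K$, $\tau=t$ and $(i_1\bmod L)\ge Lf(t)$.

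Consider $s>6w$ uniform points. If $\tau\ge s$, at most one of them exceeds $1-w/(s-1)$. This has probability

$$(1+w)\Big(1-\frac w{s-1}\Big)^{s-1}\le(1+w)e^{-w}\le2\cdot2^{-w}.$$

If $\tau=t=s-k$ with $k\ge6w$, at least $k$ points exceed $1-w/t$. Their number is binomial with mean $w+kw/t\le5k/12$. By Chernoff's bound, this has probability at most $(\frac5{12}e^{7/12})^k\le(3/4)^k$. The sum over $k\ge6w$ is at most $4(3/4)^{6w}\le2\cdot2^{-w}$.

So $\tau\in[s-6w,s-1]$ with probability at least $1-4\cdot2^{-w}$. Given $\tau=t<s$, only the prefix $I_t$ can be in $\mathcal F$. It is outside $\mathcal F$ with probability $\lceil Lf(t)\rceil/L$, which lies between $f(t)$ and $f(t)+2^{-w-1}$. Theorem 5 now gives (9), with a margin of $2^{-w-1}$ for the passage to finite $n$ and $B$.

Finally, (10) follows from $\operatorname{good}_\gamma(s)-\gamma\le p(s)\le1-\operatorname{bad}_\gamma(s)+\gamma$. □

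The blur $6w$ depends on neither $K$ nor $\nu$. At a fixed accuracy, the number of phase transitions can thus be proportional to $K$.

For the example of the introduction, let $\mathcal F$ be the family of pairs with $i_2>n/20$. The limiting proportion of bad supports of size $s\ge3$ is $0.95^{s-1}(1+0.05(s-1))$. It exceeds $0.992$ for $s=3$ and is below $0.005$ for $s\ge150$. With $\gamma$ small, $p(3)<0.01$ and $p(s)>0.99$ for $150\le s\le K$.

### 5.2. The nestedness that remains

For $s'<s$, define

$$E_\gamma(s',s)=\big(1-\operatorname{bad}_\gamma(s')\big)+\big(1-\operatorname{good}_\gamma(s)\big).$$

A complete reversal of nestedness would have $E_\gamma(s',s)=0$.

**Theorem 10** (Lower bound)**.** *Let $\nu$ be regular, $s'\ge1$, $\Delta\ge1$ and $s=s'+\Delta$. There are $\gamma_0>0$ and $N_0$, depending only on $s$ and $\nu$, such that every dictionary with $N\ge N_0$ atoms satisfies*

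$$E_\gamma(s',s)\ge\exp\big(-(\Delta!)^{1/\Delta}\big)\qquad\text{for all }\gamma\le\gamma_0.$$

*Proof.* Take $\gamma_0$ from Theorem 8. It suffices to treat $\gamma=\gamma_0$. We count extensions of prefixes, in the spirit of the sampling identities of Gärtner and Welzl [9].

For a support $\Gamma'$ of size $s'$, let $D(\Gamma')$ be the set of indices outside $\Gamma'$ that would lose against the chosen pivot at each of its $s'$ pivoting steps. Let $d(\Gamma')=|D(\Gamma')|$. A support $\Gamma\supseteq\Gamma'$ has $\Gamma'$ as a pivot prefix if and only if $\Gamma\setminus\Gamma'\subseteq D(\Gamma')$. Hence

$$\sum_{|\Gamma'|=s'}\binom{d(\Gamma')}{j}=\binom N{s'+j},\qquad0\le j\le N-s'.$$

This triangular system determines the number of supports with each value of $d$. So the law of $d(\Gamma')$ for uniform $\Gamma'$ does not depend on the dictionary. For an orthonormal basis, $d(\Gamma')=N-\max\Gamma'$. Thus, as $N\to\infty$, $d/N$ tends in law to a variable $V$ with $\mathbb P(V\ge v)=(1-v)^{s'}$.

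Call a support $\Gamma$ of size $s$ *exceptional* if it is not $\gamma_0$-good or if $\lambda(\Gamma)>\gamma_0$. By (6), the proportion of exceptional supports is at most $1-\operatorname{good}_{\gamma_0}(s)+o(1)$, uniformly over dictionaries.

Each $\Gamma'$ that is not bad contributes $1/\binom N{s'}$ to $1-\operatorname{bad}_{\gamma_0}(s')$. Each bad $\Gamma'$ is the pivot prefix of $\binom{d(\Gamma')}\Delta$ supports of size $s$, and these are exceptional by Theorem 8. Different $\Gamma'$ give different supports. Therefore

$$E_{\gamma_0}(s',s)+o(1)\ge\sum_{|\Gamma'|=s'}\min\left\{\frac1{\binom N{s'}},\frac{\binom{d(\Gamma')}\Delta}{\binom Ns}\right\}\longrightarrow\mathbb E\min\left\{1,\binom s\Delta V^\Delta\right\}.$$

Let $\kappa=(\Delta!)^{1/\Delta}$. By convexity of $t\mapsto\log(1+e^t)$,

$$\binom s\Delta=\prod_{j=1}^\Delta\Big(1+\frac{s'}j\Big)\ge\Big(1+\frac{s'}\kappa\Big)^\Delta.$$

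So the limit is at least

$$\mathbb P\Big(V\ge\frac\kappa{\kappa+s'}\Big)=\Big(1+\frac\kappa{s'}\Big)^{-s'}>e^{-\kappa}.$$

The strict inequality absorbs the $o(1)$ terms for large $N$. □

By Stirling's formula, $(\Delta!)^{1/\Delta}=\Delta/e+O(\log(2\Delta))$. The construction of Section 3 reaches the same exponent.

**Theorem 11** (Sharpness)**.** *Let $\nu$ be continuous and $\Delta\ge1$. For all $s'$ large enough in terms of $\Delta$, and all $0<\gamma<1$, there are dictionaries with $N$ arbitrarily large such that*

$$E_\gamma(s',s'+\Delta)\le(\Delta+2)e^{-\Delta/e}.$$

*Proof.* Let $w=\Delta/e$. Apply Theorem 5 with $K=s'+\Delta$ to the family of sets of size $s'-1$ whose largest element exceeds $n(1-w/s')$. Count the classes of a support that lie above that threshold. A support of size $s'$ is bad if the count is at least 2. A support of size $s'+\Delta$ is good if the count is at most $\Delta+1$.

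For uniform points, both counts tend in law to a Poisson variable $Y$ of mean $w$ as $s'\to\infty$. Chernoff's bound gives $\mathbb P(Y\ge\Delta)\le e^{-w}(ew/\Delta)^\Delta=e^{-w}$. Hence

$$\mathbb P(Y\le1)+\mathbb P(Y\ge\Delta+2)\le(2+w)e^{-w}<(\Delta+2)e^{-\Delta/e},$$

and the strict inequality absorbs the approximation errors. □

For a regular law, consider the smallest gap $\Delta$ for which some $s'$ allows $E_\gamma(s',s'+\Delta)\le\varepsilon$ with $\gamma$ arbitrarily small and $N$ arbitrarily large. Theorems 10 and 11 show that this gap is

$$(e+o(1))\ln(1/\varepsilon)\qquad\text{as }\varepsilon\to0.$$

Taking a step function for $f$ shows that the logarithmic blur in (9) is optimal up to a constant factor.

Theorem 10 also constrains the mean curve. Since $p(s')+1-p(s)\ge\gamma_0E_{\gamma_0}(s',s)$, under its hypotheses

$$p(s)-p(s')\le1-\gamma_0\exp\big(-(\Delta!)^{1/\Delta}\big).$$

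So for a regular law, no fixed blur gives (10) with arbitrarily small error on arbitrarily large dictionaries.

## 6. CONCLUSION

The global nestedness of [1] does not extend from all signals to most signals. For continuous coefficient laws, the success curve of OMP can follow any function up to a logarithmic blur, on dictionaries where BP never fails in the same range. For regular laws and large dictionaries, a change from mostly bad to mostly good supports with error $\varepsilon$ takes $(e+o(1))\ln(1/\varepsilon)$ sparsity levels at best.

Two questions remain open. The sharp rate concerns good and bad supports with $\gamma$ small in terms of $s$, and we have not determined the best blur for the mean curve alone. Also, our dictionaries are very large and their coherence is close to 1. It would be useful to know which conditioning assumptions force the success curve to be nearly monotone.
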